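# A Single One-Bit Rule Generates the Time-Shared Unified Coding Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified coding theorem of Lee and Chung recovers most random coding bounds of network information theory. It combines superposition, simultaneous nonunique decoding, simultaneous compression, and symbol-by-symbol mapping. We ask which of these ingredients the bound needs. We consider finite alphabets, allow coded time sharing, and assume that each codebook carries a new index, as the original proof presupposes. For every acyclic discrete memoryless network, the first three ingredients can then be removed together, along with all auxiliary rates and all nonbinary codewords.

One rule remains. A node draws a bit, and a later node may read that bit if it is less uncertain about it than the first node was before the draw. This rule yields exactly the same target distributions as the unified theorem, without taking closures. We also show that virtual nodes without channel inputs never enlarge the bound, and that the bound equals the capacity region for independent messages over any acyclic network of noiseless links.

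## I. Introduction

Coding schemes for networks usually handle several codewords at once. An encoder searches for a jointly typical tuple, and a decoder tests tuples of candidates. Lee and Chung [1] collected these operations into one achievability theorem for acyclic discrete memoryless networks (ADMNs). Its special cases include the Marton, Han–Kobayashi, Berger–Tung and Zhang–Berger bounds and noisy network coding. The theorem has an inequality for each subset of the indices handled at each node, and its auxiliary rates must be eliminated afterwards.

For particular problems, the joint operations are known to be avoidable. Rate splitting achieves the multiple access region [2], and successive Wyner–Ziv coding achieves the Berger–Tung region [3]. With two receivers, plain rate splitting can fail, but staggered codewords recover the Han–Kobayashi region [4]. Multiuser polar codes achieve the random coding region of interference networks [5]. Constructions from point-to-point codes have been given for a list of source, channel and two-hop problems [6], [7]. For general acyclic networks, Liu and Li [8] proved a simpler theorem, and noted that its asymptotic form is not as strong as that of [1].

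In this paper, we ask whether the joint operations contribute anything to the unified bound as a whole. We show that they do not, provided that coded time sharing is allowed. The bound, under the nondegeneracy condition A-4 below, coincides with what is obtained from binary auxiliaries $V$ that are drawn and read one at a time, subject only to

$$H(V\mid \text{what the reader knows})<H(V\mid \text{what the owner knew before drawing } V).$$

The result covers any number of hops, correlated sources, and states. It also preserves the target distribution exactly. This matters because lossless demands are expressed by zeros of that distribution, which an approximation would destroy.

The proof has three parts.

- We remove superposition, shared indices and nonunique decoding. This step adapts the binning viewpoint of [9] and the maximal decodable sets of [10], [11].
- We stagger the bits of all codewords along a chain. One random staggering serves every encoder and every decoder, each of which chooses only its own offsets. Staggering comes from block Markov schemes such as [4]. The offsets are found by randomly smoothing a support function, a device also used in optimization [12].
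- We start and end the chain. Its boundary symbols cannot be discarded or frozen, since that would change the target, and no side channel is available. We show that the unified inequalities force the existence of low-rate links based on Shannon strategies [13]. These links deliver the boundary symbols, and the chain in turn delivers the symbols that the links occupy.

Section II defines the two classes of schemes, and Section III proves their equivalence. Section IV treats virtual nodes and two limitations. Section V considers networks of noiseless links, and Section VI concludes. Three lemmas are proved in the Appendix.

### A. Notation

All alphabets are finite, and logarithms are to base two. We write $[i:j]=\{i,\dots,j\}$ and $U_F=(U_j:j\in F)$. For numbers $r_j$ we write $r(F)=\sum_{j\in F}r_j$, and for sets $\Gamma_j$ we write $\Gamma_F=\bigcup_{j\in F}\Gamma_j$. Pairs of integers are ordered lexicographically.

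## II. Framework

### A. The unified bound

An $N$-node ADMN is given by channels $p(y_k|x^{k-1},y^{k-1})$, $k\in[1:N]$. The nodes act in order, and node $k$ maps $Y_k^n$ to $X_k^n$. A target $p^*(x^N,y^N)$ is achievable if all these sequences can be made jointly typical for $p^*$ with probability tending to one.

The scheme of [1] uses indices of rates $r_1,\dots,r_\mu\ge0$ and codebooks $j\in[1:\nu]$. Codebook $j$ has symbol $U_j$, uses the indices $\Gamma_j\subseteq[1:\mu]$, and is superposed on the codebooks $A_j\subseteq[1:j-1]$. The codebooks are partitioned into sets $W_k$ used for compression at node $k$. Node $k$ decodes $D_k$ uniquely and $B_k$ nonuniquely, where these are disjoint subsets of $W_{[1:k-1]}$. Put $E_k=D_k\cup B_k$ and $\bar W_k=\Gamma_{W_k}\setminus\Gamma_{D_k}$. The following conditions are imposed.

- **A-1.** The sets $\bar W_k$ are disjoint.
- **A-2.** $\Gamma_{A_j}\subseteq\Gamma_j$ for every $j$.
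- **A-3.** Each of $D_k$, $E_k$ and $D_k\cup W_k$ contains $A_j$ whenever it contains $j$.
- **A-4.** $\Gamma_j\cap\bar W_k\ne\emptyset$ for every $j\in W_k$.

We include a time-sharing variable $Q$, as in [1, Remark 2]. With $C_k=(Q,Y_k,U_{D_k})$, the joint distribution is

$$p(q)\prod_{k=1}^N p(y_k|x^{k-1},y^{k-1})\,p(u_{W_k}|c_k)\,\mathbb 1_{x_k=x_k(c_k,u_{W_k})}.\tag{1}$$

Let $h_j=H(U_j|U_{A_j},Q)$. By the chain rule, the conditions of [1, Theorem 1] at node $k$ are

$$r(\bar S)<h(S)-H(U_S|U_{E_k\setminus S},Y_k,Q),\tag{2}$$

$$r(\bar T)>h(T)-H(U_T|C_k).\tag{3}$$

Here $\bar S$ ranges over the subsets of $\Gamma_{E_k}$ that meet $\Gamma_{D_k}$, $\bar T$ ranges over the nonempty subsets of $\bar W_k$, and

$$S=\{j\in E_k:\Gamma_j\cap\bar S\neq\emptyset\},\qquad T=\{j\in W_k:\Gamma_j\subseteq\bar T\cup\Gamma_{D_k}\}.$$

The *unified bound* $\mathcal P_{\rm U}$ is the set of marginals $p(x^N,y^N)$ of (1), over all parameters satisfying these conditions. By [1], every member of $\mathcal P_{\rm U}$ is achievable.

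*Remark 1.* Condition A-4 is not stated in [1]. It holds in all the examples there, and it justifies the identity $p_\emptyset=p_{\bar W_k}^2$ in the covering analysis. Some such condition is necessary. Otherwise, the choice $U_1=Y_1$, $\Gamma_1=\emptyset$, $W_1=D_2=\{1\}$ produces no inequalities, and it would let node 2 reproduce $Y_1$ without any channel.

### B. One-bit schemes

A *one-bit scheme* consists of a time-sharing variable $Q$ and finitely many binary variables. Each bit has one *owner* and a possibly empty set of *readers*, which are later nodes. Each node keeps a list: first the bits that it reads, in an order of its own, and then the bits that it owns. For a bit $V$ on the list of node $k$, let

$$K_k(V)=(Q,\ Y_k,\ \text{the bits before $V$ on that list}).$$

The owner $k$ draws $V$ from a conditional distribution given $K_k(V)$. The input $X_k$ is a function of $Q$, $Y_k$ and the whole list. The scheme is *valid* if

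$$H(V|K_l(V))<H(V|K_k(V))\tag{4}$$

for every bit $V$ with owner $k$ and every reader $l$ of $V$. Let $\mathcal P_{\rm bit}$ be the set of distributions of $(X^N,Y^N)$ induced by valid schemes.

Operationally, $V$ stands for one binary codeword of length $n$. Condition (4) says that a codebook rate fits between $I(V;K_k(V))$ and $I(V;K_l(V))$. This is the condition for point-to-point hybrid coding [14].

*Example 1 (Channel coding).* Let $Y_1=M$ be a binary source, and let the binary input $X_1$ be independent of $M$. Let $Q$ be a fair bit. Put $(V_1,V_2)=(M,X_1)$ if $Q=0$, and $(V_1,V_2)=(X_1,M)$ otherwise. For each of the two bits, (4) reads

$$\tfrac12H(M)+\tfrac12H(X_1|Y_2)<\tfrac12H(X_1),$$

which is $H(M)<I(X_1;Y_2)$.

## III. Equivalence Theorem

**Theorem 1.** For every ADMN with finite alphabets, $\mathcal P_{\rm bit}=\mathcal P_{\rm U}$.

*Remark 2.* The number of bits and the time-sharing alphabet are finite. They depend on the given unified scheme and may be large.

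*Remark 3.* When each node decodes at most one auxiliary, the condition of [8, Corollary 5] is (4). A one-bit scheme takes this form if $Q$ is treated as public randomness and each node is split into a chain of nodes, one per list entry, that pass on everything they know. Hence this special case of [8], applied after node splitting, already gives all of $\mathcal P_{\rm U}$.

### A. Three lemmas

The first lemma removes superposition and nonunique decoding.

**Lemma 1.** A target lies in $\mathcal P_{\rm U}$ if and only if it is induced by a distribution of the form (1) for which there are real numbers $\beta_j$ satisfying, for every $k$,

$$\beta(F)<H(U_F|C_k)\qquad(\emptyset\ne F\subseteq W_k),\tag{5}$$

$$\beta(F)>H(U_F|U_{D_k\setminus F},Y_k,Q)\qquad(\emptyset\ne F\subseteq D_k).\tag{6}$$

For the next two lemmas, fix such a distribution and such numbers. Choose $m$ so that every $U_j$ and every $C_k$ can be written as a string of $m$ bits, and write $U_j=(U_{j,1},\dots,U_{j,m})$.

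Given $E\subseteq[1:\nu]$ and integers $x_j$, $j\in E$, order the bits $U_{j,i}$ of $U_E$ by the pairs $(x_j+i,j)$. For a random variable $O$, define

$$g_j(x;E,O)=\sum_{i=1}^m H(U_{j,i}\mid O,\ \text{the bits of $U_E$ that precede }U_{j,i}).$$

**Lemma 2.** There are $\eta>0$, a finitely supported random vector $\xi\in\mathbb Z^\nu$, and vectors $d_l\in\mathbb Z^{D_l}$ such that, for all $k$ and $l$,

$$\mathsf E\,g_j(\xi;W_k,C_k)\ge\beta_j+\eta\qquad(j\in W_k),\tag{7}$$

$$\mathsf E\,g_j(\xi+d_l;D_l,(Q,Y_l))\le\beta_j-\eta\qquad(j\in D_l).\tag{8}$$

For the last lemma, realize (1) as follows. Each channel is a function of its arguments and an independent noise variable. Node $k$ has a random table $Z_k$ with independent entries $Z_k(c)\sim p(u_{W_k}|c)$, and it sets $U_{W_k}=Z_k(C_k)$. The tables, the noises and $Q$ are independent.

We say that node $k$ *influences* $O$ if $O$ has different conditional distributions under two values of $(Z_1,\dots,Z_N)$ that have positive probability and differ only in table $k$. We call $(k,l)$ a *link* if $W_k\cap D_l\ne\emptyset$.

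**Lemma 3.** Let $G$ be a nonempty set of nodes, each having a link to $l$. Then some $k\in G$ influences $(Q,Y_l,U_{D_l\setminus W_G})$.

### B. Proof of Theorem 1

First take a valid one-bit scheme. Let $W_k$ and $D_k$ be the bits owned and read by node $k$. For each bit, choose $\beta$ strictly below the owner's entropy in (4) and strictly above every reader's entropy. The chain rule along the lists gives (5) and (6). By Lemma 1, $\mathcal P_{\rm bit}\subseteq\mathcal P_{\rm U}$. This direction does not require the variables to be binary.

For the reverse inclusion, fix a distribution as in Lemma 1. We adjoin new variables to it without changing $(X^N,Y^N)$.

*1) Links.* For each $l$, apply Lemma 3 to the set of all nodes linked to $l$, remove the node found, and repeat. Concatenating the results enumerates all links as $(k_e,l_e)$, $e\in[1:s]$, in such a way that $k_e$ influences

$$O_e=\big(Q,\ Y_{l_e},\ (U_{D_{l_e}\cap W_{k_{e'}}}:e'<e,\ l_{e'}=l_e)\big).$$

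For each link $(k,l)$, Lemma 3 with $G=\{k\}$ also shows that $k$ influences $O_{k,l}=(Q,Y_l,U_{D_l\setminus W_k})$.

Generate each table as $Z_k=Z_k^{\zeta_k}$, using two independent copies $Z_k^0,Z_k^1$ and an independent fair bit $\zeta_k$. Let $\Delta_k$ consist of all $2N$ copies and all $\zeta_{k'}$ with $k'\ne k$. If $k$ influences $O$, then with positive probability the two tuples of tables left possible by $\Delta_k$ give different distributions of $O$. Hence there is $\gamma>0$ such that, for all links,

$$H(\zeta_{k_e}|\Delta_{k_e},O_e)\le1-\gamma,\qquad H(\zeta_k|\Delta_k,O_{k,l})\le1-\gamma.\tag{9}$$

On the other hand, $C_k$ is produced before table $k$ is used, so

$$H(\zeta_k|\Delta_k,C_k)=1.\tag{10}$$

*2) Time sharing.* Take $\eta,\xi,d_l$ from Lemma 2. Let $\kappa\ge m$ be an integer that bounds all $|d_{l,j}|$ and all possible values of $|\xi_j+i|$, $i\in[1:m]$. Put $m'=\nu m$. A small $\delta>0$ and an integer $L\ge8\kappa$ will be chosen last.

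Independently of the network variables, draw a mode $\Theta\in[-N:s]$ with

$$P(\Theta=e)=\delta^e\quad(e\in[1:s]),\qquad P(\Theta=-k)=\delta\quad(k\in[1:N]).$$

Thus $\alpha=P(\Theta\ne0)\le(N+s)\delta$. Draw an independent $J$ uniformly from $[1:m']$, and draw offsets $\tau_j$ as follows.

- If $\Theta=0$, then $\tau_j=t+\xi_j$, where $t$ is uniform on $[1-\kappa:L+\kappa]$ and independent of $\xi$.
- Otherwise, all $\tau_j$ equal one variable that is uniform on $[0:L-3\kappa]$.

The *label* of $U_{j,i}$ is $\tau_j+i$. A label is *inner* if it lies in $[1:L-2\kappa]$. All labels are inner when $\Theta\ne0$, and also when $\Theta=0$ and $t\in[1+\kappa:L-3\kappa]$. Therefore

$$\rho:=P(\text{some label is not inner})\le6\kappa/L.$$

The new time-sharing variable is $\hat Q=(Q,\Theta,J,\tau,\Delta)$. Here $\Delta=\Delta_{k_e}$ in mode $e\ge1$, $\Delta=\Delta_k$ in mode $-k$, and $\Delta$ is constant in mode $0$.

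*3) Bits and lists.* Write $U_{W_k}$, padded with zeros, as an $m'$-bit string $\mathbf u_k$. Obtain $\mathbf u_k^-$ by keeping the bits with labels at most $0$ and setting the others to zero. Obtain $\mathbf u_k^\circ$ similarly by keeping the bits whose labels are not inner. We use three kinds of bits.

The *opening bits* of link $e$ have owner $k=k_e$ and the single reader $l_e$. For $i\in[1:m']$,

$$V^{\rm o}_{e,i}=\begin{cases}\zeta_k&\text{if }\Theta=e,\ J=i,\\ \mathbf u_k(i)&\text{if }\Theta>e,\\ \mathbf u_k^-(i)&\text{if }\Theta=0,\\0&\text{otherwise.}\end{cases}$$

The *main bits* $V_{j,b}$, for $j\in W_k$ and $b\in[1:L]$, have owner $k$. With $i=b-\tau_j$,

$$V_{j,b}=\begin{cases}U_{j,i}&\text{if }i\in[1:m],\ \Theta\ne-k,\\ \text{bit $i$ of }C_k&\text{if }i\in[1:m],\ \Theta=-k,\\0&\text{otherwise.}\end{cases}$$

Node $l$ reads $V_{j,b}$ if $j\in D_l$ and $b+d_{l,j}\le L-\kappa$. For $j\in D_l$, this includes every inner $b$.

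The *closing bits* of node $k$ have owner $k$ and are read by every $l$ for which $(k,l)$ is a link. For $i\in[1:m']$,

$$V^{\rm c}_{k,i}=\begin{cases}\zeta_k&\text{if }\Theta=-k,\ J=i,\\ \mathbf u_k^\circ(i)&\text{if }\Theta=0,\\0&\text{otherwise.}\end{cases}$$

The lists are ordered as follows, with remaining ties broken in any fixed way.

| | First | Second | Third |
|---|---|---|---|
| Bits read by $l$ | opening, by increasing $e$ | main, by increasing $(b+d_{l,j},j)$ | closing |
| Bits owned by $k$ | opening, by decreasing $e$ | main, by increasing $(b,j)$ | closing |

*4) The induced distribution.* Given $\hat Q$, the bits read by $l$ determine $U_{D_l}$. To see this, let $j\in D_l\cap W_k$.

- In mode $0$, the main bits give the bits of $U_j$ with inner labels, and the closing bits give the others.
- In mode $-k$, the main bits give $C_k$, a closing bit gives $\zeta_k$, and $\hat Q$ contains both tables. These determine $U_{W_k}$.
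- In every other mode, the main bits give all of $U_j$.

In the same way, $\hat Q$ and the bits owned by $k$ determine $U_{W_k}$. So $X_k$ is a function of $\hat Q$, $Y_k$ and the list of node $k$.

The bits owned by $k$ are functions of $\hat Q$, $C_k$ and the triple $(Z_k^0,Z_k^1,\zeta_k)$. Given $\hat Q$, this triple is independent of $X^{k-1}$, $Y^k$ and the bits of earlier nodes. Thus the bits owned by $k$ depend on the past only through $(\hat Q,C_k)$, and they can be drawn successively from their conditional distributions. The noise of channel $k$ is independent of $\hat Q$ and of all earlier variables.

We have therefore defined a one-bit scheme that induces exactly the given target. Moreover, the owner's entropy in (4) equals the entropy given $\hat Q$, $C_k$ and the earlier bits owned by $k$.

*5) Entropy analysis.* Both sides of (4) are conditioned on $\hat Q$, so we may compute them separately for each value of $(\Theta,J,\tau)$ and then average. Denote the owner's and reader's entropies by $H_{\rm own}$ and $H_{\rm read}$.

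Consider an opening bit $V^{\rm o}_{e,i}$. On $\{\Theta=e,J=i\}$, all earlier bits owned by $k_e$ are zero. On the same event, the reader knows $O_e$ from its opening bits with $e'<e$. Outside this event, the bit is zero unless $\Theta>e$ or some label is not inner. By (9) and (10),

$$H_{\rm own}\ge\frac{\delta^e}{m'},\qquad H_{\rm read}\le\frac{(1-\gamma)\delta^e}{m'}+s\delta^{e+1}+\rho.\tag{11}$$

Next consider a main bit $V_{j,b}$. For each $i\in[1:m]$, the event $\{\Theta=0,\tau_j+i=b\}$ has probability $(1-\alpha)/(L+2\kappa)$. Conditioning on it does not change the distribution of $\xi$, because the required value $t=b-i-\xi_j$ is always in the range of $t$.

On this event, the owner's earlier bits reveal only bits of $U_{W_k}$ that precede $U_{j,i}$ in the order defined by $\xi$. A reader $l$ knows every bit $U_{j',i'}$ of $U_{D_l}$ that precedes $U_{j,i}$ in the order defined by $\xi+d_l$. Indeed, let $b'$ be the label of such a bit. If $b'\le0$, an opening bit supplied it. Otherwise,

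$$b'+d_{l,j'}\le b+d_{l,j}\le L-\kappa,$$

so $b'\in[1:L]$ and $V_{j',b'}$ has already been read.

The nonzero modes contribute at most $\alpha m/(L-3\kappa)$ to the reader's entropy. Summing over $i$ and using (7) and (8), we obtain

$$H_{\rm own}\ge\frac{(1-\alpha)(\beta_j+\eta)}{L+2\kappa},\qquad H_{\rm read}\le\frac{(1-\alpha)(\beta_j-\eta)}{L+2\kappa}+\frac{\alpha m}{L-3\kappa}.\tag{12}$$

Finally consider a closing bit $V^{\rm c}_{k,i}$. On $\{\Theta=-k,J=i\}$, the owner's earlier bits are zeros or bits of $C_k$. Each reader $l$ knows $O_{k,l}$ from its main bits. Hence

$$H_{\rm own}\ge\frac{\delta}{m'},\qquad H_{\rm read}\le\frac{(1-\gamma)\delta}{m'}+\rho.\tag{13}$$

If $s=0$, there are no readers and nothing needs checking. Otherwise, choose $\delta$ so small that $s\delta<\gamma/(2m')$ and $\alpha m<(1-\alpha)\eta$. Then choose $L\ge8\kappa$ so large that $\rho<\gamma\delta^s/(2m')$. Since $L+2\kappa\le2(L-3\kappa)$, each of (11)–(13) gives $H_{\rm read}<H_{\rm own}$. The scheme is valid. ∎

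## IV. Virtual Nodes and Limitations

### A. Virtual nodes

Proposition 1 of [1] inserts a virtual node that observes an additional variable and has no channel input. Summing out that variable restores the original channels. Later nodes may decode the virtual node's codewords, for example to decode combined interference.

**Corollary 1.** If a target lies in $\mathcal P_{\rm U}$ for a network with such a virtual node, then its marginal lies in $\mathcal P_{\rm U}$ for the original network.

*Proof.* Use Lemma 1, and let $v$ be the virtual node. Suppose that it has a link, and let $l$ be the first node to which it is linked. No other node before $l$ uses $U_{W_v}$, and $X_v$ is constant. Thus $v$ does not influence $(Q,Y_l,U_{D_l\setminus W_v})$, contrary to Lemma 3. So no node decodes a codeword of $v$. Deleting $v$ preserves (1), (5) and (6). ∎

### B. The need for time sharing

*Example 2.* Let $Y_1=M_1$ and $Y_2=M_2$ be independent, with $0<H(M_1)+H(M_2)<1$, and let $Y_3=X_1\oplus X_2$. The target makes $X_1,X_2$ independent fair bits, independent of the messages, and has $X_3=(M_1,M_2)$. The multiple access scheme of [1] attains it with constant $Q$.

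No valid one-bit scheme with constant $Q$ does so. Node 2 cannot read a first bit, since $Y_2$ is independent of everything at node 1. The variables of the two senders are therefore independent, and $Y_3$ is independent of the variables of either one. So node 3 cannot read a first bit either, and its output is independent of each message. Time sharing thus cannot be dropped from Theorem 1, even for targets whose unified scheme does not use it.

### C. A channel on which the bound vanishes

Lemma 3 also gives impossibility results that hold for every choice of auxiliaries. The next example is a variant of the doubly dirty channel of [15].

*Example 3.* Let $S_1,S_2$ be uniform on $\mathbb Z_q$, with $M,S_1,S_2$ independent. Put $Y_1=(M,S_1)$ and $Y_2=S_2$. The inputs lie in $\mathbb Z_q$, and $Y_3$ equals $(1,X_1+S_2)$ or $(2,X_2+S_1)$ with equal probability.

Take any distribution as in Lemma 1. Node 1 does not influence $(Q,Y_2)$, so Lemma 3 gives $D_2=\emptyset$. For every value of the tables, $Y_3$ is then uniform and independent of $(Q,M)$. Lemma 3 now gives $D_3=\emptyset$. Hence a target in $\mathcal P_{\rm U}$ with $X_3=M$ must have $H(M)=0$.

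The capacity is nevertheless at least $\frac14\log q$. To send $a\in\mathbb Z_q$ over two uses, node 1 transmits $(S_{1,2}+a,\,S_{1,1}+a)$ and node 2 transmits $(S_{2,2},S_{2,1})$, where the second subscript is time. The two flags differ with probability $1/2$. In that case, the value flagged 1 minus the value flagged 2 equals $a$.

## V. Networks of Noiseless Links

The same rule is optimal for a large class of networks. Consider a directed acyclic graph in which edge $e$ carries one symbol of $\mathcal X_e$ per use, with $|\mathcal X_e|\ge2$. Independent messages $M_1,M_2,\dots$ each originate at a node without incoming edges, and each is demanded by some set of later nodes. As in [1], a message is a memoryless source whose entropy is its rate.

Let $\mathcal R_{\rm U}$ be the closure of the set of rate tuples for which $\mathcal P_{\rm U}=\mathcal P_{\rm bit}$ contains a target with all demands met.

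**Theorem 2.** For every such network, $\mathcal R_{\rm U}$ is the vanishing-error capacity region.

*Remark 4.* This includes networks for which linear codes are insufficient [16]. As in the entropic characterization of [17], the auxiliaries have no size restriction, so the theorem gives no algorithm for computing the region.

*Proof.* The rates in $\mathcal R_{\rm U}$ are achievable by [1]. Conditioning on a suitable tuple of type classes converts the sources into uniform messages.

Conversely, take a code of length $n$ with error probability $\epsilon$ and independent uniform messages $\tilde M_i$ of $nR_i$ bits. Let $Q\sim\operatorname{Bern}(\lambda)$ with $\lambda<1/n$. When $Q=1$, the sources draw fresh $\tilde M_i$, independently of the actual messages, and $F_e\in\mathcal X_e^n$ denotes the word that the code places on edge $e$. When $Q=0$, these variables are constant. In both cases, the actual edge symbols $X_e$ are fresh and uniform.

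We apply (4) to nonbinary variables, as the first part of the proof of Theorem 1 permits. The source of message $i$ owns $(M_i,\tilde M_i)$, and its destinations read it. The tail of $e$ owns $(F_e,X_e)$, and the head reads it. Sources draw their message variables first, and all nodes read their edge variables first.

For an edge variable,

$$H_{\rm own}=\log|\mathcal X_e|>\lambda n\log|\mathcal X_e|\ge H_{\rm read}.$$

For a message variable, Fano's inequality gives

$$H_{\rm own}=\lambda nR_i,\qquad H_{\rm read}\le H(M_i)+\lambda(1+\epsilon nR_i).$$

With $\lambda$ close to $1/n$, all rates $H(M_i)<(1-\epsilon)R_i-1/n$ are obtained. Messages of rate zero are omitted. Letting $n\to\infty$ and $\epsilon\to0$ completes the proof. ∎

## VI. Conclusion

With coded time sharing and condition A-4, the unified bound is generated by a single comparison of conditional entropies, applied to one binary variable at a time. Superposition and the simultaneous operations can shorten the description of a scheme, but they add no target distributions. A target outside the unified bound therefore cannot be reached by any finite composition of such steps. We have not determined how many bits are needed to come within a prescribed distance of the boundary.

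## Appendix

### A. Proof of Lemma 1

Suppose that (5) and (6) hold. Take $A_j=B_k=\emptyset$, $\Gamma_j=\{j\}$ and $r_j=H(U_j|Q)-\beta_j$, which is positive by (5). Then (2) and (3) become (6) and (5).

Conversely, take a unified scheme. Let $\Lambda_1,\dots,\Lambda_\mu$ be independent of each other and of all its variables, with $H(\Lambda_i)=r_i$. Define

$$\tilde U_j=(U_j,\Lambda_{\Gamma_j}),\qquad \tilde C_k=(Q,Y_k,\tilde U_{D_k}).$$

Node $k$ draws $\Lambda_{\bar W_k}$, which by A-1 has not appeared earlier. The other indices that it needs are contained in $\tilde U_{D_k}$. So the new variables again have the form (1).

The chain rule in increasing order of the codebooks gives

$$H(U_F|U_{F'},Q)\le h(F)\quad\text{whenever }A_F\subseteq F\cup F'.\tag{14}$$

*Compression.* Let $\emptyset\ne F\subseteq W_k$ and $\bar T=\Gamma_F\cap\bar W_k$. This set is nonempty by A-4. The associated $T$ contains $F$, and $A_T\subseteq T\cup D_k$ by A-2 and A-3. By (14) and (3),

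$$\begin{aligned}H(\tilde U_F|\tilde C_k)&=r(\bar T)+H(U_F|C_k)\\&\ge r(\bar T)+H(U_T|C_k)-h(T\setminus F)>h(F).\end{aligned}\tag{15}$$

*Decoding.* Write $E=E_k$, and for $F\subseteq E$ put

$$\psi(F)=h(F)-H(\tilde U_F|\tilde U_{E\setminus F},Y_k,Q).$$

Let $F_0$ minimize $\psi$. Put $\bar S=\Gamma_E\setminus\Gamma_{E\setminus F_0}$ and $S=\{j\in E:\Gamma_j\cap\bar S\ne\emptyset\}$. Then $S\subseteq F_0$ and $\Gamma_E\setminus\Gamma_{E\setminus S}=\bar S$. Also $A_{E\setminus S}\subseteq E\setminus S$ by A-2 and A-3. Hence (14) gives

$$\psi(F_0)-\psi(S)=h(F_0\setminus S)-H(U_{F_0\setminus S}|U_{E\setminus F_0},Y_k,Q)\ge0.$$

So $S$ is also a minimizer, and $\psi(S)\le\psi(\emptyset)=0$. But $\psi(S)$ is the right side of (2) minus its left side. Therefore $\bar S$ does not meet $\Gamma_{D_k}$, and $D_k'=E\setminus S$ contains $D_k$. For $F\subseteq D_k'$, minimality gives

$$0\le\psi(S\cup F)-\psi(S)=h(F)-H(\tilde U_F|\tilde U_{D_k'\setminus F},Y_k,Q).\tag{16}$$

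Replace each $D_k$ by $D_k'$, and let the node ignore the additional variables. Neither the distribution nor (15) changes. By (15) and (16), the numbers $\beta_j=h_j+\epsilon$ satisfy (5) and (6) for small $\epsilon>0$. ∎

### B. Proof of Lemma 2

Let $(E,O)$ be one of the pairs $(W_k,C_k)$ or $(D_l,(Q,Y_l))$, with $E\neq\emptyset$. The function $f(F)=H(U_F|O)$ is submodular. Its base polytope is

$$\mathcal B=\{v\in\mathbb R^E:\ v(F)\le f(F)\text{ for all }F\subseteq E,\ \ v(E)=f(E)\}.$$

We use two standard facts [18, Sections 2 and 3].

1. If $y(F)\le f(F)$ for all $F$, then some $v\in\mathcal B$ satisfies $v\ge y$. If $y(F)\ge f(E)-f(E\setminus F)$ for all $F$, then some $v\in\mathcal B$ satisfies $v\le y$.
2. If $x\in\mathbb R^E$ has distinct coordinates, then $\langle v,x\rangle$ is minimized over $\mathcal B$ by the greedy vector with coordinates $v^x_j=H(U_j|O,(U_{j'}:x_{j'}<x_j))$.

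The inequalities (5) and (6) are strict and finite in number. By the first fact, there is one $\eta>0$ such that each pair has a point $v^*\in\mathcal B$ with the following property. For the pairs $(W_k,C_k)$, every $v_j^*\ge\beta_j+2\eta$. For the pairs $(D_l,(Q,Y_l))$, every $v_j^*\le\beta_j-2\eta$.

Let $\theta$ be uniform on $[0,1]^\nu$. The same $\theta$ is used for all pairs. For $a\in\mathbb R^E$, define

$$\Phi(a)=\langle v^*,a\rangle-\mathsf E\min_{v\in\mathcal B}\langle v,a+\theta_E\rangle.$$

Taking $v=v^*$ in the minimum shows that $\Phi(a)\ge-\langle v^*,\mathsf E\theta_E\rangle$. The minimum is Lipschitz, and the coordinates of $a+\theta_E$ are almost surely distinct. By the second fact and dominated convergence,

$$\nabla\Phi(a)=v^*-\mathsf E\,v^{a+\theta_E}.$$

Since $\Phi$ is bounded below, $\Phi(a)+\eta\sqrt{1+\|a\|^2}$ has a minimizer $a$. At that point $\|\nabla\Phi(a)\|<\eta$. Thus every coordinate of $\mathsf E\,v^{a+\theta_E}$ differs from that of $v^*$ by less than $\eta$.

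Now put $x^{(w)}=\lfloor w\theta_E\rfloor+\lfloor wa\rfloor$, with floors taken coordinatewise. Almost surely, for all large $w$, its coordinates are more than $m$ apart and are ordered like those of $a+\theta_E$. The bits of different $U_j$ then do not interleave, so $g_j(x^{(w)};E,O)=v_j^{a+\theta_E}$. By bounded convergence, one large $w$ gives

$$\big|\mathsf E\,g_j(x^{(w)};E,O)-v_j^*\big|<\eta$$

for all pairs and all $j\in E$.

Let $a^{(k)}$ be the vector chosen for $(W_k,C_k)$, and let $\hat a^{(l)}$ be the one chosen for $(D_l,(Q,Y_l))$. Each $j$ belongs to exactly one $W_k$. For that $k$, set

$$\xi_j=\lfloor w\theta_j\rfloor+\lfloor wa_j^{(k)}\rfloor,\qquad d_{l,j}=\lfloor w\hat a_j^{(l)}\rfloor-\lfloor wa_j^{(k)}\rfloor.$$

These satisfy (7) and (8). ∎

### C. Proof of Lemma 3

Put $S=D_l\cap W_G$, $S_k=S\cap W_k$ and $O=(Q,Y_l,U_{D_l\setminus S})$. By (5) and (6),

$$\sum_{k\in G}H(U_{S_k}|C_k)>\beta(S)>H(U_S|O).\tag{17}$$

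Suppose that no node of $G$ influences $O$. The support of the tables is a product set, so the tables in $G$ can be changed one at a time without changing the distribution of $O$. Since the tables are independent, $O$ is independent of $Z_G$.

Let $Z_k'$ be the table of the $S_k$-components of the entries of $Z_k$. For values $u$ of $U_S$ and $c$ of $C_G$, put

$$\pi(u|c)=\prod_{k\in G}p(u_{S_k}|c_k).$$

For each $u$, choose a value $z^u$ of $Z_G'$ with positive probability such that $z_k^u(c_k)=u_{S_k}$ whenever $p(u_{S_k}|c_k)>0$. This is possible because the entries are independent.

The event $\{C_G=c,O=o\}$ depends on the tables in $G$ only through the entries $Z_k(c_k)$. On this event, $U_S=u$ means that $Z_k'(c_k)=u_{S_k}$ for all $k\in G$. Consequently, whenever $\pi(u|c)>0$,

$$P(U_S=u,C_G=c,O=o)=\pi(u|c)\,P(C_G=c,O=o\mid Z_G'=z^u).$$

Dividing by $\pi(u|c)$ and summing over these $c$, we obtain

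$$\mathsf E\,\frac{p(U_S|O)}{\pi(U_S|C_G)}\le\sum_{u,o}p(u|o)\,P(O=o\mid Z_G'=z^u)=\sum_{u,o}p(u|o)p(o)=1.$$

Jensen's inequality gives $\sum_{k\in G}H(U_{S_k}|C_k)\le H(U_S|O)$, which contradicts (17). ∎
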